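# Scale-Invariant Generalization Bounds for Deep Nets with the Prior Chosen after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gu, Zhou, Chen and Banerjee bound the generalization error of a Hessian based Gaussian posterior by an effective curvature plus a weighted Frobenius norm. Both terms depend on prior variances that must be fixed in advance. Later bounds optimize over symmetries, or tune variances at a cost that grows with their number. We study three questions for fully connected ReLU nets: (1) can every prior variance be chosen after training, with no dependence on the width? (2) what is the price? and (3) when can the original form of the bound be kept?

For centered priors, we answer the first question affirmatively with two bounds that depend on the posterior only through its signal-to-noise ratios. We prove that the price is at least quadratic, and that the first bound is optimal up to factors of depth and $\ln n$. For neuron-wise variances, we keep the original constant and reduce the tuning cost from linear to logarithmic in the width.

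## 1 Introduction

Flatness of the loss is a long-standing explanation for generalization in deep nets [3]. However, a ReLU net can be rescaled so that its Hessian changes while its predictions do not [2]. Li et al. [1, Theorem 4] addressed this with a PAC-Bayesian bound that measures the curvature and size of each weight against a prior variance. Their bound is unchanged when the net and the prior are rescaled together. But the prior precedes the data, so the scale of each weight must still be guessed before training. This paper removes that requirement, in three steps.

First, *does a small value of this complexity imply generalization when all prior variances are selected on the training set?* For centered priors, it does so at every width. The bound depends on a sum $K$ of capped squared signal-to-noise ratios, which never exceeds the complexity of [1]. We also prove a bound of order $\sqrt{N(N+d)/n}$, up to depth and logarithmic factors and for a fixed number of classes. Here $N$ is an effective number of neurons, $d$ is the input dimension and $n$ is the sample size. Neither bound contains a prior, a norm, a range of scales or a width. We give examples where the second bound is small, while the KL-divergence to any fixed prior is proportional to the number of weights, even after all parameter symmetries are removed.

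Second, *how much does this freedom cost?* We construct nets with $O(M)$ nonzero weight means whose variances store about $M(M+d)$ bits of the sample. Thus the inequality of [1] is false for tuned variances, and the rate $\sqrt{N(N+d)/n}$ is necessary.

Third, *which variances can be tuned while keeping the KL-divergence with constant one?* We show that row and column variances cost only a logarithm of the width. The resulting theorem contains the bound of [1].

Sections 2 and 3 cover earlier work and notation. Sections 4–6 treat the three questions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

**Scale-invariant bounds.** Banerjee et al. [6] study de-randomized versions of [1], again with a fixed prior. Rouchouse et al. [8] minimize the KL-divergence over neuron-wise rescalings and also consider it in an invariant representation. Aladrah and Anselmi [9] and Honavar et al. [10] show that passing to the space of predictors removes exactly the part of the divergence due to redundant parameters. All of these bounds need a data-independent prior. Pal and Rai [11] construct a scale-invariant empirical Bayes Laplace approximation, with guarantees that concern invariance.

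**Tuning the prior.** A single variance [12], or one per layer [13], can be tuned by a union bound or covering argument. The closest work is that of Tsuzuku et al. [7], who tune row and column variances at a cost proportional to the number of neurons. Tuning one variance per weight gives the automatic relevance determination penalty [15], which is related to variational dropout [14] and to the information in the weights [22]. A union bound then costs as much as counting parameters. Neklyudov et al. [16] showed empirically that nets can learn through variances alone. To our knowledge, neither a width-free bound under weight-wise tuning nor a matching lower bound was known.

**Gaussian nets and compression.** We use the local reparameterization of [14]. Exact output laws for centered isotropic Gaussian weights are derived in [17], and wide mean-field posteriors under a fixed prior are studied in [18]. Sampling weights in proportion to their squares is a standard compression device [19]. Here the noise remains on all the weights, and its variances are the main difficulty. Our counting argument for small nets follows [20].

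## 3 Preliminaries

Let $\phi(\theta;x)\in\mathbb R^k$, $k\ge2$, be a fully connected ReLU net with input $x\in\mathbb R^d$, $L$ weight layers, hidden widths $m_1,\dots,m_{L-1}$ and a linear output layer. Every hidden and output neuron has a bias, viewed as an edge from a constant input $1$. The $p$ parameters are indexed by edges $e=(w,v)$.

The sample $S$ consists of $n$ independent draws from an arbitrary distribution $\mathcal D$. The loss is the classification error $\mathbb 1[\phi_y\le\max_{j\ne y}\phi_j]$. For a distribution $\mathcal Q$ over nets, $\ell(\mathcal Q,S)$ and $\ell(\mathcal Q,\mathcal D)$ denote its expected training and population errors. We write $c$ for absolute constants and set
$$\Lambda=\ln(60nL).$$

A *Gaussian posterior* is a product $\mathcal Q=\bigotimes_e\mathcal N(\theta_e,\tau_e^2)$ with all $\tau_e>0$. Its signal-to-noise ratios are $\rho_e=\theta_e/\tau_e$.

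Let $H_f(\theta)$ be the Hessian of the training cross-entropy, with the second derivative of the ReLU taken to be zero. The posterior $\mathcal Q_{\theta,\sigma}$ of [1] has mean $\theta$ and $\tau_e^{-2}=\max\{H_f(\theta)[e,e],\sigma_e^{-2}\}$. Its complexity is
$$C_\sigma(\theta)=\underbrace{\sum_e\ln\frac{\sigma_e^2}{\tau_e^2}}_{\text{effective curvature}}+\underbrace{\sum_e\frac{(\theta_e-\theta_{0,e})^2}{\sigma_e^2}}_{\text{weighted Frobenius norm}}.$$
For $\theta_0$ and $\sigma$ fixed before sampling, [1, Theorem 4] applies the PAC-Bayesian theorem [4] to obtain, with probability at least $1-\delta$,
$$n\,kl\big(\ell(\mathcal Q_{\theta,\sigma},S)\,\|\,\ell(\mathcal Q_{\theta,\sigma},\mathcal D)\big)\le\tfrac12C_\sigma(\theta)+\ln\frac{n+1}{\delta},\tag{1}$$
where $kl$ is the binary relative entropy. Unless stated otherwise we take $\theta_0=0$, as in the experiments of [1].

## 4 Generalization Bound

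**Definition 1.** The *effective number of weights* and the *effective number of neurons* of a Gaussian posterior are
$$K(\mathcal Q)=\sum_e\min\{1,\rho_e^2\},\qquad N(\mathcal Q)=\sum_{u\text{ hidden}}\min\Big\{1,\sum_{e\ni u}|\rho_e|\Big\},$$
where $e\ni u$ ranges over the edges entering or leaving $u$.

Both quantities are unchanged by any coordinate-wise rescaling of the posterior, including the $\alpha$-scale transformations of [2]. There is no prior to transform along with it.

**Proposition 1.** *For all $\theta$ and $\sigma$, $K(\mathcal Q_{\theta,\sigma})\le C_\sigma(\theta)$. Further, every Gaussian posterior satisfies*
$$K(\mathcal Q)\le\frac2{\ln2}\,\inf_\sigma KL\big(\mathcal Q\,\|\,\mathcal N(0,\operatorname{diag}\sigma^2)\big).$$

Our main result shows that each of the two quantities controls generalization.

**Theorem 1.** *With probability at least $1-\delta$ over $S$, the following hold simultaneously for all Gaussian posteriors $\mathcal Q$ and all hidden widths.*

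*(a) With $N=N(\mathcal Q)$ and $\Gamma(N)=L\Lambda(N+k)(N+d+3)+\ln(8/\delta)$,*
$$\ell(\mathcal Q,\mathcal D)\le\ell(\mathcal Q,S)+2\sqrt{\frac{\ell(\mathcal Q,S)\,\Gamma(N)}n}+\frac{4\Gamma(N)}n.$$

*(b) With $\bar K=K(\mathcal Q)+k$,*
$$\ell(\mathcal Q,\mathcal D)\le\ell(\mathcal Q,S)+c\bar K\Big(\frac{L^3\Lambda}{n}\Big)^{1/4}+c\Big(\frac{L^2\bar K^2d\,\Lambda}{n}\Big)^{1/3}+2\sqrt{\frac{\ln(8/\delta)}n}.$$

Combining part (b) with Proposition 1 answers the first question.

**Corollary 1.** *With probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb R^p$ and all $\sigma\in(0,\infty)^p$, the posterior $\mathcal Q_{\theta,\sigma}$ satisfies Theorem 1(b) with $\bar K$ replaced by $C_\sigma(\theta)+k$.*

Curvature and norm may therefore be traded off separately for each weight, after training. In Theorem 1 itself, a weight contributes at most one to $K$, however large or sharp it is. A neuron contributes at most one to $N$, however many edges it has. At zero training error, part (a) decays as $(\ln n)/n$, as does (1).

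The proof uses the fact that the error of a randomized net depends only on its output law at one input at a time. At that level, a neuron whose edges are all centered Gaussians can be removed exactly, leaving random skip connections. This turns $\mathcal Q$ into a mixture of nets with at most $N$ neurons on average, which gives (a). For (b), we show that the total influence of a hidden layer is $O(K+k)$ at every width. This allows us to sparsify the means before removing neurons.

The next result compares Theorem 1 with KL-based bounds. Write $\phi_\#\mathcal Q$ for the law of the network function. By data processing, the divergence between such laws is at most the divergence in weight space, after any rescaling, or on any quotient by symmetries that preserve $\phi$.

**Proposition 2.** *Consider one hidden layer of width $m$. Fix any Gaussian posterior on the output biases and on the edges of $a$ hidden neurons. For every prior $\mathcal P$ on functions, it extends to a Gaussian posterior $\mathcal Q$, with zero means on all other edges, such that*
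$$N(\mathcal Q)\le a,\qquad KL(\phi_\#\mathcal Q\,\|\,\mathcal P)\ge\frac{(m-a)\lfloor d/2\rfloor}{18}-m\ln m.$$

If $a\le m/2$ and $d\ge1+144\ln m$, the divergence is at least $m(d-1)/144$, whereas $\Gamma(a)$ does not depend on $m$. For these posteriors, Theorem 1 improves on the KL terms of [1, 7, 8], and on the function-space KL terms of [9, 10], by a factor proportional to the width.

## 5 Lower Bound

Theorem 1 depends on the complexity more strongly than (1) does. Such a loss is unavoidable.

**Theorem 2.** *Let $M,d\ge2$, $k=2$, $L=4$, and let all hidden widths be at least $4M+d$. There are a distribution $\mathcal D$ and a fixed $\theta$ with the following property. For every $n$, one can choose $\sigma=\sigma(S)$ so that $\mathcal Q=\mathcal Q_{\theta,\sigma}$ has zero effective curvature,*
$$N(\mathcal Q)\le7M,\qquad K(\mathcal Q)\le16M,\qquad C_\sigma(\theta)\le512M\ln(2048M),$$
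*and*
$$\mathbb E_S\big[\ell(\mathcal Q,\mathcal D)-\ell(\mathcal Q,S)\big]\ge\frac1{128}\min\Big\{1,\sqrt{\frac{M(M+d-2)}n}\Big\}.$$

This has three consequences.

- At depth four, the rate $\sqrt{N(N+d)\ln n/n}$ of Theorem 1(a) is optimal up to $\sqrt{\ln n}$.
- Taking $n=M^2$ and $M\to\infty$ shows that (1) fails for tuned $\sigma$, even with any larger absolute constant.
- The centering in Corollary 1 cannot be replaced by an arbitrary fixed $\theta_0$. Since $\theta$ does not depend on the data, one could take $\theta_0=\theta$ and make the complexity zero.

We do not determine the optimal exponents in Theorem 1(b). At fixed depth and accuracy, the required sample size lies between $K(K+d)$ and $K^2(K^2+d)$, up to logarithms.

## 6 Neuron-wise Priors

Theorem 2 uses a separate variance for each weight. With one variance per row and per column, as in [7], the form of (1) survives.

Fix an integer $R\ge0$. Let $\mathcal P_{a,b}$ give the edges $(w,v)$ independent laws $\mathcal N(0,4^{a_v+b_w})$, where all $a_v,b_w$ are integers in $[-R,R]$. The constant input may have a different $b$ in each layer. Let $\mathcal G$ be the group generated by rescalings and within-layer permutations of hidden neurons, and put
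$$\Pi=(d+k+L)\ln(2R+1)+\sum_{l<L}\ln\binom{m_l+4R}{4R}.$$

**Theorem 3.** *Fix any prior $\mathcal P_0$ and let $n\ge8$. With probability at least $1-\delta$, every distribution $\mathcal Q$ on the weights satisfies*
$$n\,kl\big(\ell(\mathcal Q,S)\|\ell(\mathcal Q,\mathcal D)\big)\le\min\Big\{\inf_{T\in\mathcal G}KL(T_\#\mathcal Q\|\mathcal P_0),\ \min_{a,b}KL(\mathcal Q\|\mathcal P_{a,b})+\Pi\Big\}+\ln\frac{4\sqrt n}\delta.$$

The first term in the minimum follows the idea of [8]. In the second, a hidden layer costs at most $4R\ln(m_l+1)$. The union bound of [7] over the same grid costs $2m_l\ln(2R+1)$ per layer.

If a good prior happens to be known, (1) can be smaller than the bounds of Theorem 1. One need not choose between them in advance. Take $\mathcal P_0$ to be the prior of [1], with any $\theta_0$, and apply Theorems 1 and 3 with failure probabilities $\delta/3$ and $2\delta/3$. For $n\ge34$ we have $6\sqrt n\le n+1$, so the combined guarantee is never worse than (1).

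## 7 Conclusions

For ReLU nets with centered priors, effective curvature and weighted norm control generalization at every width, even when all prior variances are fitted to the training set. Neuron-wise tuning has a logarithmic additive cost. Weight-wise tuning has a quadratic cost in the effective number of neurons, and this is necessary.

Like (1), our bounds concern the randomized predictor, and we have not evaluated them numerically. The optimal dependence on $K$ and on the depth remains open.

# Appendix

## A Proof of Proposition 1

Fix an edge and put $t=\sigma_e^2/\tau_e^2\ge1$ and $a=\theta_e^2/\sigma_e^2$, so that $\rho_e^2=at$. If $at\le1$, then $at-a\le1-1/t\le\ln t$. If $at>1$, then $a+\ln t\ge1/t+\ln t\ge1$. In both cases $\min\{1,\rho_e^2\}\le a+\ln t$, and summing gives the first claim.

For the second, the divergence of coordinate $e$ is minimized at $\sigma_e^2=\theta_e^2+\tau_e^2$. Its value there is $\frac12\ln(1+\rho_e^2)\ge\frac{\ln2}2\min\{1,\rho_e^2\}$. ∎

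## B Proof of Theorem 1(a)

### B.1 Exact removal of neurons

Let $\mathcal F_a$ be the class of ReLU nets with $a$ hidden neurons, placed arbitrarily in layers $1,\dots,L-1$, in which every node may feed every neuron of a higher layer. The inputs and the constant form layer $0$. A *Gaussian net* is such an architecture with independent weights $\mathcal N(\theta_e,\tau_e^2)$, where now $\tau_e=0$ is allowed.

Write $z_v$ for pre-activations and $h_v=(z_v)_+$ for hidden activations. In layer $0$, $h_w$ is the value of the input. Define
$$\bar z_v=\sum_w\theta_{wv}h_w,\qquad s_v^2=\sum_w\tau_{wv}^2h_w^2.$$
The weights entering $v$ are independent of all earlier pre-activations. So, for each fixed input, the pre-activations have the same joint law as the solution of
$$z_v=\bar z_v+s_vg_v,\tag{2}$$
with independent standard Gaussians $g_v$.

**Lemma 1.** *Suppose that only $a$ hidden neurons of a Gaussian net touch an edge with nonzero mean. Then there is a distribution on $\mathcal F_a$, not depending on the input, whose output law at every input equals that of the Gaussian net.*

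*Proof.* Let $u$ be a hidden neuron whose edges all have mean zero. In (2),
$$h_u^2=(g_u)_+^2\sum_w\tau_{wu}^2h_w^2,$$
and a later neuron $v$ uses $h_u$ only through the term $\tau_{uv}^2h_u^2$ of $s_v^2$. Conditionally on $g_u$, the other neurons therefore obey (2) for the Gaussian net without $u$, with the same means and with variances
$$\tau_{wv}^2+(g_u)_+^2\tau_{wu}^2\tau_{uv}^2.$$
Neither these variances nor the law of $g_u$ depends on the input. Repeat this for every such $u$, and then draw the weights of the remaining net. ∎

### B.2 Uniform convergence for mixtures

We use two published results.

- **Relative deviations** [21, Theorem 5.1]. For a class of binary losses with growth function $\mathsf S$, with probability at least $1-\delta$, every member $f$ satisfies
$$\ell(f,\mathcal D)-\ell(f,S)\le2\sqrt{\ell(f,\mathcal D)\,\frac{\ln\mathsf S(2n)+\ln(4/\delta)}n}.$$
- **Sign patterns** [20, Lemma 17]. If $P_1,\dots,P_r$ are polynomials of degree at most $L$ in $W\le r$ variables, then $(\mathbb 1[P_i>0])_{i\le r}$ takes at most $2(2erL/W)^W$ values.

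**Lemma 2.** *With probability at least $1-\delta$, for all $a\ge0$ and $f\in\mathcal F_a$,*
$$\ell(f,\mathcal D)-\ell(f,S)\le2\sqrt{\ell(f,\mathcal D)\,\gamma_a/n},\qquad\gamma_a=L\Lambda(a+k)(a+d+1)+\ln(8/\delta).$$

*Proof.* There are at most $L^a$ assignments of neurons to layers, each with at most $W=(a+k)(a+d+1)$ parameters. Fix one assignment and $2n$ labeled points.

Once the activation patterns below a layer are fixed, its pre-activations are polynomials of degree at most $L$ in the parameters. Its pattern is determined by the signs of at most $2nW$ such polynomials. The same holds for the losses, using the differences $\phi_y-\phi_j$. Hence $\mathsf S(2n)\le L^a[2(4enL)^W]^L$.

Apply the relative deviation bound to $\mathcal F_a$ with failure probability $2^{-a-1}\delta$. The claim follows from
$$a\ln(2L)+L\ln2+LW\ln(4enL)\le LW\ln(8e^2nL)\le LW\Lambda.\qquad∎$$

Call a product law $\mathcal R$ on the weights of the original net *$q$-sparse* if each edge $e$ has a centered Gaussian law with probability $1-q_e$, and an arbitrary law with probability $q_e$. In the latter case we say that $e$ is *marked*.

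**Lemma 3.** *On the event of Lemma 2, every $q$-sparse $\mathcal R$ and every $N\ge\sum_{u\text{ hidden}}\min\{1,\sum_{e\ni u}q_e\}$ satisfy*
$$\ell(\mathcal R,\mathcal D)-\ell(\mathcal R,S)\le2\sqrt{\ell(\mathcal R,\mathcal D)\,\Gamma(N)/n}.$$

*Proof.* Let $\chi_u$ indicate that $u$ touches a marked edge, and let $a=\sum_u\chi_u$. Then $\mathbb Ea\le N$.

Two indicators $\chi_u,\chi_{u'}$ are independent unless $u$ and $u'$ share an edge $e$. In that case their covariance is $q_e(1-q_e)\alpha\alpha'$, where $\alpha$ and $\alpha'$ are the probabilities that no other edge at $u$, respectively $u'$, is marked. This is at most the probability that $e$ is the only marked edge at $u$. Summing over $u'$ gives at most $\mathbb E\chi_u$, so $\operatorname{Var}a\le2\mathbb Ea$. Therefore
$$\mathbb E(a+k)(a+d+1)\le(N+k)(N+d+1)+2N\le(N+k)(N+d+3),$$
that is, $\mathbb E\gamma_a\le\Gamma(N)$.

Condition on the marks and the marked weights, and apply Lemma 1. This gives a random $f\in\mathcal F_a$ with the same expected loss as $\mathcal R$ at every labeled point. Average Lemma 2 over $f$ and apply Cauchy–Schwarz. ∎

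### B.3 Gaussian posteriors are sparse

Let $0<r=|\rho|<1$. The logarithm of the density ratio of $\mathcal N(0,\frac1{1+r})$ to $\mathcal N(\rho,1)$ at $t$ is
$$\tfrac12\ln(1+r)-\tfrac r2t^2-\rho t+\tfrac{r^2}2\le\tfrac12\ln(1+r)+\tfrac r2+\tfrac{r^2}2\le r+\tfrac{r^2}2\le-\ln(1-r).$$
Thus $\mathcal N(\rho,1)\ge(1-r)\,\mathcal N(0,\frac1{1+r})$ as measures.

Scaling by $\tau_e$ shows that $\mathcal Q$ is $q$-sparse with $q_e=\min\{1,|\rho_e|\}$; the cases $\rho_e=0$ and $|\rho_e|\ge1$ are trivial. Lemma 3 therefore applies with $N=N(\mathcal Q)$. Finally, for nonnegative numbers, $x\le y+b\sqrt x$ implies $x\le y+b\sqrt y+b^2$. This proves part (a). ∎

## C Proof of Theorem 1(b)

### C.1 Many perturbations of one law

The first lemma expands square roots of likelihood ratios, in the manner of Le Cam, for many alternatives at once.

**Lemma 4.** *Let $P$ and finitely many $P^u$ be laws of a finite sequence $\omega=(\omega_v)$, with positive conditional densities $p_v$ and $p_v^u$ given $\omega_{<v}$. Put $D_{vu}=\|\sqrt{p_v^u}-\sqrt{p_v}\|_{L^2}$. Suppose that constants $c_u,\kappa_v\ge0$ satisfy, for every past,*
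$$D_{vu}\le\kappa_v,\qquad\sum_uc_uD_{vu}\le\kappa_v,\qquad\sum_v\kappa_v^2\le B.$$
*Then every measurable $\ell(\omega)\in[0,1]$ satisfies*
$$\sum_uc_u|\mathbb E_{P^u}\ell-\mathbb E_P\ell|\le\sqrt B+13B.$$

*Proof.* Expectations are under $P$. Fix $u$ and let $X_v=\sqrt{p_v^u/p_v}(\omega_v)-1$. Given the past, $X_v$ has mean $-D_{vu}^2/2$ and second moment $D_{vu}^2$. Define
$$Y=\prod_v(1+X_v),\quad U=\sum_vX_v^2,\quad V=\sum_vD_{vu}^2,\quad M_u=\sum_vX_v+\frac V2.$$
Then $Y^2=dP^u/dP$, $M_u$ is a sum of martingale differences, and $\mathbb EM_u^2\le\mathbb EU=\mathbb EV$.

We claim that
$$Y\ge1+\sum_vX_v-5U-M_u^2.$$
If all $X_v\ge-\frac12$, this follows from $Y\ge1+\ln Y$ and $\ln(1+x)\ge x-x^2$. Otherwise $U>\frac14$, and
$$1+\sum_vX_v\le1+M_u\le\tfrac54+M_u^2\le5U+M_u^2,$$
so the claim follows from $Y\ge0$.

Since $Y^2\ge2Y-1$, we obtain
$$Y^2-1-2M_u\ge-V-10U-2M_u^2.$$
The left side has mean zero, so its positive and negative parts each have mean at most $13\,\mathbb EV$. Hence
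$$\big|\mathbb E_{P^u}\ell-\mathbb E\ell-2\mathbb E[\ell M_u]\big|\le13\,\mathbb E\sum_vD_{vu}^2.$$

Let $\epsilon_u$ be the sign of $\mathbb E_{P^u}\ell-\mathbb E\ell$, and let $M=\sum_u\epsilon_uc_uM_u$. Since $\sum_uc_uD_{vu}^2\le\kappa_v^2$, the sum in the lemma is at most $2\mathbb E[\ell M]+13B$. By Minkowski's inequality, the $v$-th increment of $M$ has conditional $L^2$ norm at most $\kappa_v$. Thus $\mathbb EM^2\le B$, and $2\mathbb E[\ell M]=\mathbb E[(2\ell-1)M]\le\sqrt B$. ∎

### C.2 The total influence of a layer

Fix a Gaussian posterior $\mathcal Q$ with $K=K(\mathcal Q)$, a label and a hidden layer $l$. Let $F(h)$ be the error probability when layer $l$ has activations $h\ge0$ and the later weights are drawn from $\mathcal Q$. The Gaussian output biases make ties null events, so $F$ is continuous.

Let $h^{u,t}$ be $h$ with coordinate $u$ multiplied by $t$, and define
$$I_u(h)=\sup_{t\ge0}\frac{|F(h^{u,t})-F(h)|}{1+t^2}.$$

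**Lemma 5.** *For every $h\ge0$, $\sum_uI_u(h)\le127(K+k)$.*

*Proof.* Call an edge *strong* if $|\rho_e|>1$, and *weak* otherwise. There are at most $K$ strong edges. Let $r_v^2$ be the sum of $\rho_e^2$ over the weak edges entering $v$, so that $\sum_vr_v^2\le K$.

The neurons of layer $l$ with a strong outgoing edge contribute at most $K$ in total, because $I_u\le1$. Let $\mathcal U$ be the rest of the layer. Fix any $t_u\ge0$ for $u\in\mathcal U$, and set $c_u=1/(1+t_u^2)$.

*Step 1: coordinates.* Among the neurons above layer $l$, let $\mathcal T$ consist of the outputs and the endpoints of strong edges. Then $|\mathcal T|\le2K+k$. The bias edges ensure that $s_v>0$, so we may set
$$\omega_v=z_v\quad(v\in\mathcal T),\qquad\omega_v=z_v/s_v\quad(v\notin\mathcal T).$$
Order these variables by layer. By (2), the conditional law of $\omega_v$ is $\mathcal N(\bar z_v,s_v^2)$ for $v\in\mathcal T$. For $v\notin\mathcal T$ it is $\mathcal N(\mu_v,1)$, where $\mu_v=\bar z_v/s_v$.

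Since the outputs lie in $\mathcal T$, the loss is a function of $\omega$ alone. Let $P$ and $P^u$ be the laws of $\omega$ starting from $h$ and $h^{u,t_u}$. A superscript $u$ will denote a quantity computed from $h^{u,t_u}$ with the same $\omega$.

*Step 2: sensitivity at fixed $\omega$.* A later hidden neuron has $h_v=(\omega_v)_+$ if $v\in\mathcal T$, and $h_v^2=(\omega_v)_+^2s_v^2$ otherwise. By induction, every $h_v^2$ and $s_v^2$ is an affine function of $(h_u^2)_{u\in\mathcal U}$ with nonnegative coefficients.

Consider any $X\ge0$ with $X^2=\alpha_0+\sum_u\alpha_uh_u^2$ and all $\alpha\ge0$. Since $c_u|t_u^2-1|\le1$, we have $c_u|X^u-X|\le\alpha_uh_u^2/X$ when $X>0$. When $X=0$, every $X^u$ is zero. In both cases $\sum_uc_u|X^u-X|\le X$.

The activation at the tail of a strong edge does not change, so only weak edges contribute to $\bar z_v^u-\bar z_v$. By Cauchy–Schwarz,
$$\sum_uc_u|s_v^u-s_v|\le s_v,\qquad\sum_uc_u|\bar z_v^u-\bar z_v|\le\sum_{w:\,(w,v)\text{ weak}}|\theta_{wv}|h_w\le r_vs_v.\tag{3}$$

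*Step 3: Hellinger distances.* For Gaussians of equal variance whose means differ by $b$ standard deviations, the squared distance is $2(1-e^{-b^2/8})\le b^2/4$. For equal means and standard deviations in ratio $\lambda$, it is $2\big(1-\sqrt{2\lambda/(1+\lambda^2)}\big)\le2(1-\lambda)^2$.

For $v\in\mathcal T$, the triangle inequality gives
$$D_{vu}\le\frac{|\bar z_v^u-\bar z_v|}{2s_v}+\sqrt2\,\frac{|s_v^u-s_v|}{s_v},$$
and always $D_{vu}\le\sqrt2$. By (3), we may take $\kappa_v=r_v/2+\sqrt2$.

For $v\notin\mathcal T$, all entering edges are weak, so $|\mu_v|,|\mu_v^u|\le r_v$. Moreover,
$$\mu_v^u-\mu_v=\frac{\bar z_v^u-\bar z_v}{s_v}+\mu_v^u\,\frac{s_v-s_v^u}{s_v}.$$
Since $D_{vu}\le|\mu_v^u-\mu_v|/2$, (3) allows $\kappa_v=r_v$.

Thus $\sum_v\kappa_v^2\le K+4|\mathcal T|\le9K+4k$. Lemma 4 gives
$$\sum_{u\in\mathcal U}c_u|F(h^{u,t_u})-F(h)|\le14(9K+4k).$$
Take the supremum over each $t_u$, and add the contribution $K$ of the neurons outside $\mathcal U$. ∎

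### C.3 Sparsifying the means

Let $0<\eta\le\frac12$ and $q_e=\min\{1,\rho_e^2/\eta\}$. Let $\mathcal R$ be the law of the weights
$$\theta_e\beta_e/q_e+\tau_e\xi_e,$$
where $\beta_e\sim\mathrm{Bernoulli}(q_e)$ and $\xi_e\sim\mathcal N(0,1)$ are all independent. The first term is zero if $\theta_e=0$. Then $\mathcal R$ is $q$-sparse, and $\sum_eq_e\le K/\eta$.

**Lemma 6.** *At every labeled point, the expected losses of $\mathcal Q$ and $\mathcal R$ differ by at most $c\eta L(K+k)$.*

*Proof.* Replace $\mathcal Q$ by $\mathcal R$ one layer at a time, starting from the input. When layer $l$ is replaced, all later weights still follow $\mathcal Q$. It suffices to bound each change by $c\eta(K+k)$, conditionally on the activations of layer $l-1$.

The variables $\zeta_u=z_u/s_u$ in layer $l$ are then independent. Their laws change from that of $\mu_u+g$ to that of $\hat\mu_u+g$, where $g$ is an independent standard Gaussian and
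$$\mathbb E\hat\mu_u=\mu_u=\frac{\bar z_u}{s_u},\qquad\operatorname{Var}\hat\mu_u\le\frac{\sum_w\eta\tau_{wu}^2h_w^2}{s_u^2}=\eta.$$

Interpolate by giving each $\zeta_u$ its new law independently with probability $\lambda\in[0,1]$. The derivative in $\lambda$ of the expected loss is $\sum_u\mathbb E\Delta_u$, where
$$\Delta_u=\mathbb E_{\hat\mu_u}G_u(\hat\mu_u)-G_u(\mu_u),\qquad G_u(t)=\mathbb E_gf_u(t+g).$$
Here $f_u$ is the expected loss as a function of $\zeta_u$, with the other coordinates held fixed. In particular, $\Delta_u$ is independent of $\zeta_u$.

*Outputs and large means.* We have $|G_u''(t)|=|\mathbb E(g^2-1)f_u(t+g)|\le2$, so $|\Delta_u|\le\eta$ by Taylor's theorem. This settles the output layer. In a hidden layer, $|\mu_u|>1$ implies $\sum_w\rho_{wu}^2>1$ by Cauchy–Schwarz, and hence $\sum_w\min\{1,\rho_{wu}^2\}\ge1$. There are at most $K$ such neurons, and they contribute at most $\eta K$.

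*Hidden neurons with $|\mu_u|\le1$.* Consider a realization $h$ of the layer with $\zeta_u\ge1$, and write $I=I_u(h)$. By the definition of $I_u$,
$$|f_u(\zeta)-f_u(\zeta_u)|\le I(1+\zeta^2)\qquad\text{for all }\zeta\in\mathbb R.$$
Differentiating the Gaussian density shows that $G_u(t)-f_u(\zeta_u)$, $G_u'(t)$ and $G_u''(t)$ are each at most $cI(1+t^2)$ in absolute value. It follows that, for all $t$,
$$|G_u(t)-G_u(\mu_u)-G_u'(\mu_u)(t-\mu_u)|\le cI(t-\mu_u)^2.$$
For $|t-\mu_u|\le1$ this is Taylor's theorem. For $|t-\mu_u|>1$, subtract $f_u(\zeta_u)$ from $G_u$ and bound the three terms separately. Averaging over $t=\hat\mu_u$ gives
$$|\Delta_u|\,\mathbb 1[\zeta_u\ge1]\le c\eta I_u(h).$$

By Chebyshev's inequality, $\hat\mu_u\ge-2$ with probability at least $\frac12$. Hence $\Pr(\zeta_u\ge1)\ge\frac12\Pr(g\ge3)$ for every $\lambda$. Independence now gives $\mathbb E|\Delta_u|\le c\eta\,\mathbb EI_u(h)$. Sum over $u$ using Lemma 5, and integrate over $\lambda$. ∎

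### C.4 Choice of the sparsity level

Work on the event of Lemma 2, which does not depend on $\mathcal Q$ or $\eta$. Apply Lemma 3 to $\mathcal R$ with $N=2K/\eta$. Apply Lemma 6 to both the training and the population error. This gives
$$\ell(\mathcal Q,\mathcal D)-\ell(\mathcal Q,S)\le c\eta L\bar K+\frac{4\bar K}\eta\sqrt{\frac{L\Lambda}n}+2\sqrt{\frac{2L\Lambda\bar Kd}{\eta n}}+2\sqrt{\frac{\ln(8/\delta)}n}.$$
Choose
$$\eta=\max\Big\{\Big(\frac{\Lambda}{Ln}\Big)^{1/4},\Big(\frac{\Lambda d}{L\bar Kn}\Big)^{1/3}\Big\}.$$
If $\eta\le\frac12$, the second and third terms are each at most $4\eta L\bar K$, and part (b) follows. If $\eta>\frac12$, then $\eta L\bar K>1$ and part (b) is trivial. ∎

## D Proof of Proposition 2

For each of the other $m-a$ neurons $u$ and each $i\le\lfloor d/2\rfloor$, draw an independent fair bit $J_{ui}$. Give the edges from inputs $2i-1$ and $2i$ to $u$ standard deviations $1$ and $3^{J_{ui}}$, respectively. Fix any positive variances on the remaining edges. The resulting posterior $\mathcal Q_J$ has $N(\mathcal Q_J)\le a$.

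Draw $\theta'\sim\mathcal Q_J$. For all $m$ neurons, put
$$\hat J_{ui}=\mathbb 1\big[|\theta'_{2i,u}/\theta'_{2i-1,u}|>\sqrt3\big].$$
For the $m-a$ added neurons, the ratio is Cauchy with scale $3^{J_{ui}}$. So the events $\hat J_{ui}\ne J_{ui}$ are independent of each other and of $J$, and each has probability $\frac13$. Each bit therefore carries mutual information $\ln2-(\ln3-\frac23\ln2)>\frac1{18}$.

Almost surely, the hyperplanes of the $m$ neurons are distinct and their outgoing weights are nonzero. Their union is then the set where the network function is not differentiable. Hence the function determines the rows of $\hat J$ up to order, and its mutual information with $J$ is at least
$$\frac{(m-a)\lfloor d/2\rfloor}{18}-\ln m!.$$
For every $\mathcal P$, this mutual information is at most $\mathbb E_JKL(\phi_\#\mathcal Q_J\|\mathcal P)$. Some $J$ therefore satisfies the claim. ∎

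## E Proof of Theorem 2

**The distribution.** Write inputs as $(s,t,x')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Index $V=M(M+d-2)$ points by pairs $(i,b)\in[M+d-2]\times[M]$. The point $(i,b)$ is $(4^i,4^b,0)$ if $i\le M$, and $(0,4^b,e_{i-M})$ otherwise. Let $\mathcal D$ be uniform on these points, with every label equal to $2$.

**The net.** Fix a subset $J$ of the points and a large number $A$. All $\xi$'s below are independent standard Gaussian weights.

1. For each $j\in[M]$, layer 1 contains the pair $(t-2\cdot4^j)_+$ and $(4^j/2-t)_+$, whose sum we denote by $\pi_j(t)$. It contains the same pairs for $s$, and the neurons $(\xi_jx'_j)_+$ for $j\le d-2$.
2. Layer 2 contains $\chi_b=(\pi_b(t))_+$ and $\psi_i=(1-2\pi_i(s))_+$ for $b,i\le M$. It also contains $\psi_{M+j}=(\xi'_j(\xi_jx'_j)_+)_+$.
3. Layer 3 contains $u_b=\big(\sum_{i:(i,b)\in J}\xi_{ib}\psi_i-A\chi_b\big)_+$.
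4. The outputs are $\phi_1=\sum_bu_b-1/A$ and $\phi_2=0$.

This description has $15M+1$ nonzero deterministic weights, which touch $7M$ hidden neurons and do not depend on $J$. Make each of them Gaussian, with the stated value as its mean and with $\rho_e^2=32\ln(2048M)$. A Gaussian tail bound and a union bound show that, except with probability $\frac1{64}$, each is between $\frac34$ and $\frac54$ times its mean.

On this event, both neurons of pair $j$ vanish at argument $4^j$. At arguments at least $4^{j+1}$, the first is at least $4^j/2$. At arguments in $[4,4^{j-1}]$, the second is at least $4^j/16\ge1$, and at argument $0$ it is at least $\frac32$.

Consequently, at the point $(i,b)$ we have $\chi_b=0$, $\chi_{b'}\ge\frac34$ for $b'\ne b$, and $\psi_{i'}=0$ for $i'\ne i$. As $A\to\infty$, the net errs exactly when $(i,b)\in J$ and $\xi_{ib}\psi_i>0$. The latter event has probability $\frac12$ for $i\le M$, and $\frac18$ otherwise.

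Fix $A$ large enough, and then give all unused edges mean zero and a sufficiently small positive variance. The error probabilities are continuous as this variance tends to zero, because the bias of $\phi_1$ has a density. There are finitely many points and sets $J$, so both choices can be made uniformly. We obtain Gaussian posteriors $\mathcal Q_J$ with a common mean, whose error is at least $\frac3{32}$ on $J$ and at most $\frac1{32}$ off $J$. They satisfy
$$N\le7M,\qquad K\le16M,\qquad\sum_e\rho_e^2\le512M\ln(2048M).$$

**Zero effective curvature.** Multiply the means and standard deviations of the output layer by $\lambda>0$. This changes neither the errors nor the ratios $\rho_e$, and it multiplies every $\tau_e\partial_e\phi$ by $\lambda$.

The cross-entropy Hessian in $\phi$ is at most the identity, so $H_f(\theta)[e,e]\le\max_x\|\partial_e\phi(\theta;x)\|^2$, with the maximum over the $V$ points. For small $\lambda$, we therefore have $\tau_e^2H_f(\theta)[e,e]\le1$ for all $e$, $J$ and $S$. With $\sigma=\tau$, it follows that $\mathcal Q_J=\mathcal Q_{\theta,\sigma}$, the effective curvature is zero, and $C_\sigma(\theta)=\sum_e\rho_e^2$.

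**The gap.** Let $J$ be the set of points whose empirical frequency is below $1/V$. Let $TV$ be the total variation distance between $\mathcal D$ and the empirical distribution. The generalization gap of $\mathcal Q_J$ is at least $(\frac3{32}-\frac1{32})TV=TV/16$.

Let $X$ be a centered $\mathrm{Binomial}(n,1/V)$ variable, with variance $\nu\ge n/(2V)$. Since $\mathbb EX^4\le3\nu^2+\nu$, Hölder's inequality gives
$$\mathbb E|X|\ge\frac{\nu}{\sqrt{3\nu+1}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
Hence $\mathbb E\,TV=\frac V{2n}\mathbb E|X|\ge\frac18\min\{1,\sqrt{V/n}\}$, which gives the stated bound. ∎

## F Proof of Theorem 3

Maurer's theorem [5] states that, for a fixed prior $\mathcal P$ and $n\ge8$, with probability at least $1-\delta$ every $\mathcal Q$ satisfies
$$n\,kl\big(\ell(\mathcal Q,S)\|\ell(\mathcal Q,\mathcal D)\big)\le KL(\mathcal Q\|\mathcal P)+\ln(2\sqrt n/\delta).\tag{4}$$

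Rescaling a hidden neuron $u$ by $2^{b_u}$ changes $(a_u,b_u)$ to $(a_u+b_u,0)$. Do this for every hidden neuron, and then sort each layer by $a_u+b_u\in[-2R,2R]$. This maps $\mathcal P_{a,b}$ to a *canonical* prior by an element of $\mathcal G$.

Layer $l$ has $\binom{m_l+4R}{4R}$ possible sorted sequences. The inputs, outputs and constants carry $d+k+L$ further exponents. Thus there are at most $e^\Pi$ canonical priors.

Let $\mathcal P$ give weight $\frac12$ to $\mathcal P_0$ and spread weight $\frac12$ uniformly over the canonical priors. If $\mathcal P\ge\alpha\mathcal P'$ as measures, then $KL(\cdot\|\mathcal P)\le KL(\cdot\|\mathcal P')+\ln(1/\alpha)$. Also, every $T\in\mathcal G$ preserves the network function, so (4) may be applied to $T_\#\mathcal Q$ without changing its left side.

Taking $\mathcal P'=\mathcal P_0$ gives the first term in the minimum. For the second, choose $T$ so that $\mathcal P'=T_\#\mathcal P_{a,b}$ is canonical. Since $T$ is invertible, $KL(T_\#\mathcal Q\|T_\#\mathcal P_{a,b})=KL(\mathcal Q\|\mathcal P_{a,b})$. ∎
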